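\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\cc}{\mathsf{CC}}
\newcommand{\bc}{\mathsf{BC}}
\newcommand{\mean}{\mathsf{MEAN}}
\newcommand{\opt}{\mathsf{OPT}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Tight Deterministic Communication Bounds for\\ Distributed Optimisation on Every Convex Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ machines each hold a function on a convex domain $K \subseteq \Reals^d$, and a coordinator must approximately minimise the sum. The known bounds on the number of bits this takes nearly match when $K$ is a cube, but are far apart on other domains. We ask which property of $K$ determines the cost, and answer this for deterministic protocols.

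With point-to-point messages, the cost is $N$ times the \emph{metric entropy} of $K$. For normalised error $\eta^2$, the entropy is taken at scale $\eta$ for isotropic quadratics centred in $K$, and at the finer scale $\eta^2/G$ for well-conditioned functions with gradients bounded by $G$. This holds for every $K$ and every $N \ge 2$, up to constant factors in the cost and the scale. The matching algorithm is a quantised gradient descent based on the duality of metric entropy.

With broadcast, a different invariant of $K$ takes over. For quadratics, it gives the cost to within one bit per machine as $N \to \infty$. On some polytopes the two models cost $\Omega(Nd)$ and $O(N+d)$ bits respectively.
\end{abstract}

\section{Introduction}

Many problems in distributed learning are constrained: mixture weights lie in a simplex, sparse models in an $\ell_1$ ball, and kernel predictors in an ellipsoid. Such sets are much smaller than their dimension suggests, so one may hope to optimise over them with little communication.

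We work in the setting of Alistarh and Korhonen~\cite{AK}. There are $N$ nodes and a convex body $K \subseteq \Reals^d$ of diameter $D$. Node $i$ holds a $\beta_0$-smooth function on $K$, and a single coordinator must minimise the sum to additive error $\varepsilon$. Put $\beta = \beta_0 N$ and $\eta = (\varepsilon/\beta)^{1/2}$. After rescaling, the inputs $f_i$ are $1$-smooth, and the task is to output $z \in K$ with
\begin{equation}\label{eq:main}
F(z) \le \min_{x \in K} F(x) + \eta^2\,, \qquad \text{where } F = \frac1N \sum_{i=1}^N f_i\,.
\end{equation}
We consider two classes of inputs.
\begin{itemize}
\item[--] In $\mean(K,\eta)$, node $i$ holds $x_i \in K$, and the output must be within distance $\eta$ of the average of the $x_i$. This is the original problem for the quadratics $\beta_0\norm{x - x_i}^2$.
\item[--] In $\opt(K,\eta)$, the $f_i$ are arbitrary $1$-smooth functions with $\norm{\nabla f_i} \le G$ on $K$, the average $F$ is $(1/\kappa)$-strongly convex, and the goal is (\ref{eq:main}). The parameters $\kappa \ge 1$ and $G \ge 2D$ are known.
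\end{itemize}

For the cube, the bounds of~\cite{AK} nearly match. For a general domain, their lower bound counts the points of $K$ at mutual distance $3N\eta$, and their upper bound depends on the dimension and the diameter. On the probability simplex, the former vanishes once $N \ge 1/\eta$. The latter is linear in $d$, although a solution can always be written down in $O(\eta^{-2}\log d)$ bits.

This leads to our question: \emph{which geometric property of the domain determines the cost of optimising over it?} In particular, is that cost always the cost of sending a solution to every node?

\subsection{Contribution}

We answer both questions for deterministic protocols, with no restriction on their structure or number of rounds. Let $\cc$ and $\bc$ denote deterministic communication complexity with point-to-point messages and with broadcast. Let $H_K(\delta)$ be the logarithm of the largest number of points of $K$ at mutual distance more than $\delta$.

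Our main result is that for every $K$, every $N \ge 2$, every $\eta > 0$ and constant $\kappa$,
\[ \cc(\mean) \asymp N\,H_K(\eta) \qquad \text{and} \qquad \cc(\opt) \asymp N\,H_K(\eta^2/G) \]
(Theorems~\ref{thm:mean}, \ref{thm:opt-lb} and~\ref{thm:opt-ub}). Here $\asymp$ hides constant factors, both in front of $H_K$ and in its argument, that do not depend on $K$, $d$, $N$, $G$ or $\eta$.

The lower bounds use an ordered fooling set assembled from packings at many scales. The upper bound has to overcome the fact that gradients range over a full $d$-dimensional ball even when $K$ is small. We quantise them in a seminorm that sees only feasible directions, and bound the cost using the duality theorem of Artstein, Milman and Szarek~\cite{AMS}.

Under broadcast, metric entropy is the wrong invariant. We define a quantity $R_K(\eta)$ by covering $K$ with sets of small \emph{mean width} rather than small diameter, and prove (Theorem~\ref{thm:bc}) that
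\[ R_K(\eta) \le \frac{\bc(\mean)}{N} \le R_K(\eta) + 1 + o(1) \qquad \text{as } N \to \infty\,. \]
On the simplex we obtain tight bounds for all $N$. We also give a polytope on which $\mean$ costs $\Omega(Nd)$ bits point-to-point and $O(N+d)$ bits with broadcast (Theorem~\ref{thm:sep}).

\subsection{Discussion}

\paragraph{Implications.}
On the cube $[0,1]^d$, our lower bounds read $\Omega(Nd\log(\beta d/\varepsilon))$ in both models, once $\beta d/\varepsilon$ exceeds a constant. The deterministic bound of this order in~\cite{AK} is for point-to-point protocols that must also output the optimal \emph{value}.

On the simplex, take $G$ and $\kappa$ constant and $d^{-1/8} \le \eta \le c$. Then $\mean$ costs $\Theta(N\eta^{-2}\log d)$ bits, whereas $\opt$ costs $\Theta(N\eta^{-4}\log d)$. Thus deterministic optimisation can have cost logarithmic in the dimension, and yet be polynomially more expensive than sending a solution to every node. The cube hides this distinction, because its entropy grows only logarithmically as the scale shrinks.

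\paragraph{Limitations.}
Determinism is essential, since a randomised protocol for $\mean$ need only consult $O(1+D^2/\eta^2)$ nodes. We do not determine the dependence on $\kappa$, and we have not optimised constants. Our protocols for general domains use optimal coverings and need not be computationally efficient.

\section{Related work}

\begin{table}[t]
\centering\small
\caption{Bounds on total communication for constant $\kappa$. `MP' is point-to-point message passing and `BC' is broadcast.}\label{tab}
\medskip
\begin{tabular}{llllll}
\toprule
Problem & Domain & Bound & Model & Guarantee & Reference\\
\midrule
$\mean$ & any & $\Omega(N H_K(3N\eta))$ & MP & Rand. & \cite{AK}\\
$\mean$ and value & cube & $\Omega(Nd\log(d/\eta^2))$ & MP & Det. & \cite{AK}\\
well-conditioned & any & $O(Nd\log(D/\eta))$ & MP & Det. & \cite{AK}\\
\midrule
$\mean$ & any & $\asymp N H_K(\eta)$ & MP & Det. & \S\ref{sec:mean}\\
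$\opt$ & any & $\asymp N H_K(\eta^2/G)$ & MP & Det. & \S\ref{sec:opt}, \S\ref{sec:ub}\\
$\mean$, large $N$ & any & $N(R_K(\eta) + O(1))$ & BC & Det. & \S\ref{sec:bc}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimisation bounds.}
The bit complexity of convex optimisation goes back to Tsitsiklis and Luo~\cite{TL}. The closest work to ours is~\cite{AK}; see Table~\ref{tab}. Like the algorithms of \cite{TL,AK,ADA}, ours encodes each vector relative to the previous estimate. Those algorithms spend $\Omega(d)$ bits per vector. Vempala, Wang and Woodruff~\cite{VWW} and Ghadiri et al.~\cite{GLP} study linear systems, regression and linear programming in both models. The use of multiparty equality for deterministic lower bounds in \cite{VWW,AK} is the starting point of Section~\ref{sec:mean}.

\paragraph{Randomised protocols.}
Tight randomised bounds for averaging are known on the Euclidean ball~\cite{SYKM} and for sparse vectors~\cite{HHWY}. Acharya et al.~\cite{ADFS} use random sparsification to learn norm-bounded linear models with communication logarithmic in $d$. In differential privacy, B{\l}asiok et al.~\cite{BBNS} relate mean estimation on an arbitrary set to its packing numbers.

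\paragraph{Techniques.}
Besides using the theorem of~\cite{AMS}, we borrow two ideas from its proof: a bounded packing supplies its own separating functionals, and packings at rapidly growing scales can be combined. Definition~\ref{def:exposed} is a multi-scale relaxation of the convexified packings of~\cite{AMST}. Our general broadcast protocol combines multiplicative weights~\cite{AHK} with a standard dual update~\cite{Neely}. The simplex protocol also uses Maurey's sampling argument and the midpoint code of Gilbert and Moore~\cite{GM}.

\section{Preliminaries and background}

We write $\Ball$ for the Euclidean unit ball and $h_S(\theta) = \sup_{x \in S}\ip{\theta}{x}$. The function $\log$ has base $2$, and $c, C > 0$ are universal constants that may change between occurrences. A lower-dimensional convex set is regarded as a body in its affine hull. The output of $\mean$ may lie outside $K$, as projecting it onto $K$ cannot increase the error.

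\paragraph{Coordinator model.}
The coordinator has no input. In each round it either outputs an answer or sends a message to one node, which replies. Messages are nonempty binary strings, and the cost is their worst-case total length. The \emph{transcript} of a node is the list of messages on its channel. There are at most $4^\ell$ transcripts of length $\ell$. Hence at most $2\cdot 8^\ell$ transcripts, or pairs of transcripts, have total length at most $\ell$.

\begin{lemma}[Cut and paste]\label{lem:paste}
Fix an execution of a deterministic protocol. For each $i$, let $a_i$ be the input of node $i$ in some execution in which node $i$ has the same transcript as in the fixed one. Then the output on $(a_1,\dots,a_N)$ equals the output of the fixed execution.
\end{lemma}

\begin{proof}
A reply depends only on the input and the transcript of the node that sends it. By induction on the rounds, every message is the same as in the fixed execution.
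\end{proof}

\paragraph{Broadcast model.}
A protocol is a binary tree. At each internal vertex a designated node announces a bit depending on its input, and each leaf carries an output. The cost is the depth. The inputs that reach a given vertex form a product $S_1\times\dots\times S_N$.

\paragraph{Packing and covering.}
A set is \emph{$\delta$-separated} if its pairwise distances exceed $\delta$. By taking a largest such set, we can cover $K$ with $2^{H_K(\delta)}$ balls of radius $\delta$ centred in $K$. By pigeonhole, for all $r,s>0$ there is $x \in K$ such that
\begin{equation}\label{eq:local}
H_{K \cap (x + r\Ball)}(s) \ge H_K(s) - H_K(r)\,.
\end{equation}
Let $\cov(A,L)$ be the least number of translates of $L$ that cover $A$, and let $L^\circ = \{\theta : h_L(\theta) \le 1\}$. Taking differences of the centres in a cover of $K$ gives
\begin{equation}\label{eq:diff}
\log\cov(K-K,\delta\Ball) \le 2H_K(\delta/2)\,.
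\end{equation}

\begin{theorem}[\cite{AMS}]\label{thm:ams}
Every origin-symmetric convex body $L$ satisfies $\log\cov(\Ball,L^\circ) \le C\log\cov(L,c\Ball)$.
\end{theorem}

\paragraph{The simplex.}
Let $\Delta_d \subseteq \Reals^d$ be the probability simplex. If $y$ is the average of $m$ independent random vertices with mean $x$, then $\E\norm{y-x}^2 \le 1/m$; this is Maurey's argument. By smoothness, $\E F(y) \le F(x) + 1/(2m)$, which gives the short solutions mentioned in the introduction. We also use the standard facts~\cite{Schutt} that $H_{\Delta_d}(\delta) = O(\delta^{-2}\log d)$ for $\delta \le 1$, and that this is tight for $d^{-1/4} \le \delta \le c$.

\section{Main lower bound}\label{sec:mean}

We first show that for averaging, no deterministic protocol does much better than having each node describe its own point.

\begin{theorem}\label{thm:mean}
For all $K$, $N$ and $\eta$, we have $cN H_K(2^{17}\eta) \le \cc(\mean(K,\eta)) \le 3N H_K(\eta)$.
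\end{theorem}

For the lower bound, we give all nodes the same point $p$. A node with a short transcript could equally hold some other point. It is not enough that these alternatives are far from $p$, since they may cancel in the average. We need many of them to lie on the same side of $p$.

\begin{definition}\label{def:exposed}
Let $\Theta \subseteq \Reals^d$. A finite, totally ordered set $P \subseteq \Reals^d$ is \emph{$\Theta$-exposed} if the following holds for each $p \in P$. There are $\theta_1,\dots,\theta_J \in \Theta$ and $m_1,\dots,m_J > 0$ with $\sum_j 1/m_j \le 1/2$, such that every $p'$ preceding $p$ satisfies $\ip{\theta_j}{p-p'} \ge m_j$ for some $j$.
\end{definition}

\begin{lemma}\label{lem:fool}
Let $P$ be $\Theta$-exposed. Let $\tau_1,\dots,\tau_n$ map $P$ to transcripts, or to pairs of transcripts, with $\sum_i |\tau_i(p)| \le B$ for all $p$. Suppose that
\[ \Bigl\langle \theta,\ p - \frac1n\sum_{i=1}^n p_i \Bigr\rangle \le 1 \qquad \text{whenever $\theta \in \Theta$ and $\tau_i(p_i) = \tau_i(p)$ for all $i$.} \]
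Then $B \ge (n/24)\log|P|$.
\end{lemma}

\begin{proof}
Say that $p$ is \emph{new at $i$} if no earlier point has the same value of $\tau_i$. Fix $p$. Let $I_j$ be the set of indices $i$ for which some $p'$ has $\tau_i(p') = \tau_i(p)$ and $\ip{\theta_j}{p-p'} \ge m_j$. Take $p_i$ to be such a point for $i \in I_j$, and $p_i = p$ otherwise. The hypothesis gives $|I_j| \le n/m_j$. Since $p$ is new at every index outside $\bigcup_j I_j$, it is new at $n/2$ or more indices.

At most $n/4$ indices have $|\tau_i(p)| > 4B/n$. So there are at least $|P|n/4$ pairs $(p,i)$ such that $p$ is new at $i$ and $|\tau_i(p)| \le 4B/n$. Such a pair is determined by $i$ and $\tau_i(p)$. Therefore $|P|n/4 \le 2n \cdot 8^{4B/n}$, that is, $\log|P| \le 3 + 12B/n$.

If $|P| \ge 2$, the first two points have different values of $\tau_i$ at $n/2$ or more indices. At each of these, one of the two values is nonempty, so $2B \ge n/2$. Thus $3 \le 12B/n$, and the claim follows.
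\end{proof}

Next we construct large exposed sets. The second part of the lemma is for Section~\ref{sec:opt}.

\begin{lemma}\label{lem:exposed}
For every convex body $L$, there are
\begin{enumerate}
\item[(1)] a $\Ball$-exposed set $P \subseteq L$, and
\item[(2)] an $(L-L)$-exposed set $P \subseteq \Ball$,
\end{enumerate}
each with $\log|P| \ge H_L(2^{16})/8$.
\end{lemma}

\begin{proof}
Assume $H_L(2^{16})>0$, as otherwise a single point will do. Let $s_0 = 16$ and $s_{l+1} = s_l^{5/4}$. The differences $H_L(s_l^4) - H_L(s_l^5)$ telescope to $H_L(2^{16})$, and only finitely many are nonzero. Some residue class of $l$ modulo $8$ contributes at least an eighth of the sum. We apply (\ref{eq:local}) at the scales in this class. As $(5/4)^8 > 5$, we obtain numbers $t_1,\dots,t_J$, points $c_j \in L$ and sets $V_j \subseteq (L - c_j) \cap t_j^5\Ball$ such that
\[ t_1 \ge 16, \qquad t_{j+1} \ge t_j^5, \qquad V_j \text{ is $t_j^4$-separated}, \qquad \sum_j \log|V_j| \ge H_L(2^{16})/8\,. \]
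Order each $V_j$ by nondecreasing norm. If $v'$ precedes $v$ in $V_j$, then
\begin{equation}\label{eq:order}
\ip{v}{v-v'} = \tfrac12\bigl(\norm{v}^2 - \norm{v'}^2 + \norm{v-v'}^2\bigr) \ge t_j^8/2\,.
\end{equation}
Both sets will be indexed by tuples $(v_1,\dots,v_J) \in V_1\times\dots\times V_J$. In both cases we take $m_j = t_j^2/4$, so that $\sum_j 1/m_j \le 1/2$. Note also that $\sum_j 1/t_j \le 1$.

\emph{Part (1).} Associate with each tuple the point
\[ p = \sum_j \frac{c_j + v_j}{t_j} + \Bigl(1 - \sum_j \frac1{t_j}\Bigr)c_1 \in L\,, \]
and let $\theta_j = v_j/t_j^5 \in \Ball$. Compare two tuples at the \emph{largest} index $j$ where they differ. If $p'$ precedes $p$, then (\ref{eq:order}) gives
\[ \ip{\theta_j}{p-p'} \ge t_j^2/2 - \sum_{k<j} 2t_k^4 \ge t_j^2/2 - 4t_j \ge m_j\,. \]

\emph{Part (2).} Associate with each tuple the point $p = \sum_j v_j/t_j^6 \in \Ball$, and let $\theta_j = v_j \in L-L$. Now compare two tuples at the \emph{smallest} index $j$ where they differ. If $p'$ precedes $p$, then
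\[ \ip{\theta_j}{p-p'} \ge t_j^2/2 - t_j^5\sum_{k>j} 2/t_k \ge t_j^2/2 - 4 \ge m_j\,. \]
In both cases, the inequality also shows that distinct tuples give distinct points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
For the upper bound, the coordinator prompts each node with one bit, and the node names a point within distance $\eta$ of its input in a cover of size $2^{H_K(\eta)}$. The coordinator averages these points. If $H_K(\eta) = 0$, no communication is needed.

For the lower bound, rescale so that $2\eta = 1$, and take $P \subseteq K$ from Lemma~\ref{lem:exposed}(1). Let $\tau_i(p)$ be the transcript of node $i$ on input $(p,\dots,p)$. If $\tau_i(p_i) = \tau_i(p)$ for all $i$, then by Lemma~\ref{lem:paste} the inputs $(p,\dots,p)$ and $(p_1,\dots,p_N)$ have the same output. Their averages are therefore within distance $2\eta = 1$, and Lemma~\ref{lem:fool} applies with $n = N$.
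\end{proof}

\section{Lower bound for general objectives}\label{sec:opt}

When the local minimisers may lie outside $K$, the nodes can hold large gradients that cancel. The protocol must then verify the cancellation, which involves a finer scale.

\begin{theorem}\label{thm:opt-lb}
For $N \ge 2$, we have $\cc(\opt(K,\eta)) \ge cN H_K(C\eta^2/G)$, even when $\kappa = 1$.
\end{theorem}

\begin{proof}
Consider a protocol of cost $B$. On inputs $\norm{x - x_i}^2/2$ with $x_i \in K$, it solves $\mean(K,2\eta)$. Theorem~\ref{thm:mean} thus gives $H_K(r) = O(B/N)$ for $r = 2^{18}\eta$.

Put $u = 12r^2/G$ and $s = 2^{16}u$, so that $s$ is a constant multiple of $\eta^2/G$. By (\ref{eq:local}), there is $x_0 \in K$ such that $L = K \cap (x_0 + r\Ball)$ satisfies $H_K(s) \le H_K(r) + H_L(s)$. It remains to show that $H_L(s) = O(B/N)$.

Lemma~\ref{lem:exposed}(2), applied to $L/u$, gives a set $P \subseteq \Ball$ that is $\Theta$-exposed for $\Theta = (L-L)/u$ and has $\log|P| \ge H_L(s)/8$. Form $n = \lfloor N/2 \rfloor$ pairs of nodes. For $p \in P$, give the first and second node of every pair the functions
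\[ \tfrac12\norm{x-x_0}^2 - \tfrac G2\ip{p}{x} \qquad \text{and} \qquad \tfrac12\norm{x-x_0}^2 + \tfrac G2\ip{p}{x}\,. \]
An unpaired node gets $\norm{x-x_0}^2/2$. All gradients have norm at most $D + G/2 \le G$. Let $\tau_i(p)$ consist of the two transcripts of pair $i$, and let $z$ be the output.

Suppose that $\tau_i(p_i) = \tau_i(p)$ for all $i$, and write $\bar p = \frac1n\sum_i p_i$. We may replace $p$ by $p_i$ at the first node of each pair, or instead at the second node of each pair. The two resulting objectives are
\[ F_\pm(x) = \tfrac12\norm{x-x_0}^2 \pm \ip{e}{x}\,, \qquad \text{where } e = \frac{Gn}{2N}(p - \bar p)\,. \]
By Lemma~\ref{lem:paste}, the output is $z$ in both cases. Hence for all $x,y \in L$,
\[ 0 \le F_+(z) + F_-(z) \le F_+(y) + F_-(x) + 2\eta^2 \le r^2 + 2\eta^2 - \ip{e}{x-y}\,. \]
Thus $\ip{e}{x-y} \le 2r^2$. Since $n \ge N/3$, this gives $\ip{x-y}{p - \bar p} \le u$. Lemma~\ref{lem:fool} now yields $\log|P| = O(B/N)$.
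\end{proof}

\section{Domain-adapted quantised gradient descent}\label{sec:ub}

We now match Theorem~\ref{thm:opt-lb}. The algorithm sends iterates down to the nodes and gradients up to the coordinator, using the same quantiser with different seminorms.

\paragraph{Preliminaries on quantisation.}
The next lemma says that in a convex set, following a converging sequence is not much more expensive than describing its limit.

\begin{lemma}\label{lem:quant}
Let $A$ be compact and convex, $1/2 \le \mu < 1$ and $0 < \sigma \le 1$. Let $|\cdot|_0,\dots,|\cdot|_T$ be seminorms with $|\cdot|_{t-1} \le \mu|\cdot|_t$. There are positive integers $\ell_1,\dots,\ell_T$ with the following properties.
\begin{enumerate}
\item[(1)] (Accuracy.) Suppose that a sender and a receiver share $b \in A$, and the sender holds $a \in A$ with $|a-b|_{t-1} \le 3$. After a message of $\ell_t$ bits, they share $b' \in A$ with $|a-b'|_t \le 2\sigma$.
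\item[(2)] (Cost.) We have $\sum_t \ell_t \le T + k\log M$. Here $k = \lceil 2\log(48/\sigma)/\log(1/\mu) \rceil$, and $M$ is the largest size of a subset of $A-A$ that is $(\sigma/4)$-separated in $|\cdot|_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_t$ be a maximal subset of $\{e \in A-A : |e|_{t-1} \le 3\}$ that is $\sigma$-separated in $|\cdot|_t$, and let $\ell_t = \lfloor\log|U_t|\rfloor + 1$. The sender names $u \in U_t$ with $|a-b-u|_t \le \sigma$. Both parties then use a fixed rule to pick $b' \in A$ with $|b'-b-u|_t \le \sigma$. Such a point exists because $a$ is one. This proves (1).

For (2), let $I \subseteq \{1,\dots,T\}$ be a residue class modulo $k$. It suffices to show that $\prod_{t \in I}|U_t| \le M$. Put $\omega_t = \mu^{(T-t)/2}/2$. Since $\mu^{k/2} \le \sigma/48$, we have $\sum_{t \in I}\omega_t \le 1$. As $A-A$ is convex and contains $0$, it contains every sum $\sum_{t \in I}\omega_t u_t$ with $u_t \in U_t$.

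Take two different tuples $(u_t)$ and $(u'_t)$. Let $t$ be the first index where they differ, and let $e$ be the difference of their sums. For $s > t$ we have $|u_s - u'_s|_t \le 6\mu^{s-1-t} \le 12\mu^{s-t}$, and $\omega_s = \omega_t\mu^{-(s-t)/2}$. Hence
\[ |e|_t > \omega_t\sigma - 12\,\omega_t\sum_{l \ge 1}\mu^{lk/2} \ge \omega_t\sigma/2\,, \qquad \text{and so} \qquad |e|_T \ge \mu^{-(T-t)}|e|_t > \sigma/4\,. \]
The sums are therefore $(\sigma/4)$-separated in $|\cdot|_T$.
\end{proof}

\subsection{Algorithm description}

If $\eta^2 \ge GD$, every point of $K$ is a solution, so assume $\eta^2 < GD$. Define
\[ \mu = \Bigl(1 - \frac1{2\kappa}\Bigr)^{1/2}, \qquad \sigma = \frac1{32\kappa^2}\,, \qquad \rho_t = \mu^{t-1}(2\kappa GD)^{1/2}\,, \]
and let $T \ge 1$ be the first index with $\rho_{T+1}^2 \le 2\kappa\eta^2$. The seminorms for the two directions are
\[ |e|_t^{\downarrow} = \frac{\norm{e}}{\rho_t}\,, \qquad |e|_t^{\uparrow} = \frac{1}{\rho_t^2}\max\bigl\{\ip{e}{u} : u \in K-K,\ \norm{u} \le \rho_t\bigr\}\,. \]
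Both satisfy $|\cdot|_{t-1} \le \mu|\cdot|_t$. For the second, this holds because $\mu u$ is feasible at index $t$ whenever $u$ is feasible at index $t-1$. We also have $|e|_t^{\uparrow} \le |e|_t^{\downarrow}$.

Initially, $x_1 = y_0$ is a fixed point of $K$, and $q_{i,0} = 0$. Round $t = 1,\dots,T$ has three steps.
\begin{enumerate}
\item[(1)] The coordinator encodes $x_t$ relative to $y_{t-1}$, using Lemma~\ref{lem:quant} with $A = K$ and $|\cdot|^{\downarrow}$. It sends the message to every node. The new shared estimate is $y_t$.
\item[(2)] Node $i$ encodes $\nabla f_i(y_t)$ relative to $q_{i,t-1}$, using Lemma~\ref{lem:quant} with $A = G\Ball$ and $|\cdot|^{\uparrow}$. The new estimate, shared with the coordinator, is $q_{i,t}$.
\item[(3)] The coordinator computes $q_t = \frac1N\sum_i q_{i,t}$. It lets $x_{t+1}$ minimise $\ip{q_t}{x - x_t} + \frac12\norm{x-x_t}^2$ over $x \in K \cap (x_t + \rho_t\Ball)$.
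\end{enumerate}
The output is $x_{T+1}$.

\subsection{Analysis}

\begin{theorem}\label{thm:opt-ub}
The algorithm solves $\opt(K,\eta)$ with
\[ O\Bigl(N\kappa\log(2\kappa)\, H_K\Bigl(\frac{c\eta^2}{\kappa^2G}\Bigr)\Bigr) \text{ bits of communication.} \]
\end{theorem}

\paragraph{Convergence.}
Let $x^*$ minimise $F$ over $K$. Correctness follows from the choice of $T$ and the next lemma.

\begin{lemma}
For $1 \le t \le T+1$, we have $F(x_t) - F(x^*) \le \rho_t^2/(2\kappa)$.
\end{lemma}

\begin{proof}
We first check by induction that the quantisers are used within their range, so that
\begin{equation}\label{eq:acc}
|x_t - y_t|_t^{\downarrow} \le 2\sigma \qquad \text{and} \qquad |\nabla f_i(y_t) - q_{i,t}|_t^{\uparrow} \le 2\sigma\,.
\end{equation}
For $t = 1$, we have $x_1 = y_0$ and $|\nabla f_i(y_1)|_0^{\uparrow} \le GD/\rho_0^2 \le 1$. For $t \ge 2$, step (3) ensures $\norm{x_t - x_{t-1}} \le \rho_{t-1}$. Thus $|x_t - y_{t-1}|_{t-1}^{\downarrow} \le 1 + 2\sigma \le 3$, which gives the first inequality. It follows that $|y_t - y_{t-1}|_{t-1}^{\downarrow} \le 1+4\sigma$. By smoothness, $|\nabla f_i(y_t) - q_{i,t-1}|_{t-1}^{\uparrow} \le 1 + 6\sigma \le 3$, which gives the second.

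By (\ref{eq:acc}) and smoothness, $|q_t - \nabla F(x_t)|_t^{\uparrow} \le 4\sigma$. Write $\delta_t = F(x_t) - F(x^*)$. We have $\delta_1 \le GD = \rho_1^2/(2\kappa)$. If the claim holds for $t$, then strong convexity gives $\norm{x_t - x^*} \le \rho_t$. So for $v = (x^* - x_t)/\kappa$, the point $x_t + v$ is feasible in step (3). With $u = x_{t+1} - x_t$, we obtain
\begin{align*}
F(x_{t+1}) - F(x_t)
&\le \ip{q_t}{u} + \tfrac12\norm{u}^2 + 4\sigma\rho_t^2 && \text{(smoothness, gradient error)}\\
&\le \ip{q_t}{v} + \tfrac12\norm{v}^2 + 4\sigma\rho_t^2 && \text{(choice of $x_{t+1}$)}\\
&\le \ip{\nabla F(x_t)}{v} + \tfrac12\norm{v}^2 + 8\sigma\rho_t^2 && \text{(gradient error)}\\
&\le -\delta_t/\kappa + 8\sigma\rho_t^2\,. && \text{(strong convexity)}
\end{align*}
Hence $\delta_{t+1} \le (1 - 1/\kappa + 16\sigma\kappa)\rho_t^2/(2\kappa) = \rho_{t+1}^2/(2\kappa)$.
\end{proof}

\paragraph{Communication cost.}
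In Lemma~\ref{lem:quant} we have $k = O(\kappa\log(2\kappa))$. For step (1), a ball of radius $\sigma\rho_T/8$ contains at most one point of the separated set. So (\ref{eq:diff}) gives $\log M \le 2H_K(\sigma\rho_T/16)$.

For step (2), distinct points $e,e'$ of the separated set lie in $2G\Ball$ and satisfy $h_{K-K}(e-e') > \sigma\rho_T^2/4$. A translate of $(\sigma\rho_T^2/8)(K-K)^\circ$ thus contains at most one of them. With $s = \sigma\rho_T^2/(16G)$, Theorem~\ref{thm:ams} and (\ref{eq:diff}) give
\[ \log M \le \log\cov\bigl(\Ball, s(K-K)^\circ\bigr) \le C\log\cov(K-K, cs\Ball) \le 2C\,H_K(cs/2)\,. \]
Since $\rho_T^2 > 2\kappa\eta^2$ and $\eta < G$, both scales are $\Omega(\eta^2/(\kappa^2G))$.

Finally, $T \le 1 + 2\kappa\ln(GD/\eta^2)$. This is $O(\kappa H_K(\eta^2/(2G)))$, because $K$ contains a segment of length $D$. Summing over the $N$ channels proves Theorem~\ref{thm:opt-ub}.

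\section{The broadcast model}\label{sec:bc}

With broadcast, a node knows in which directions the earlier messages have left uncertainty. It can describe its point accurately in those directions and loosely in others.

\subsection{The cost per node}

For a probability measure $\nu$ on $\Ball$ with mean zero, define the \emph{$\nu$-mean width} $w_\nu(S) = \E_{\theta\sim\nu}\,h_S(\theta)$. It is nonnegative and additive under Minkowski sums, and it is at most $r$ if $S$ lies in a ball of radius $r$. For $\lambda \ge 0$ and $A \subseteq K$, let
\[ Z_{\nu,\lambda}(A) = \inf_{\mathcal C}\sum_{S \in \mathcal C} 2^{\lambda(w_\nu(S) - \eta)}\,, \qquad R_K(\eta) = \sup_{\nu,\lambda}\ \log Z_{\nu,\lambda}(K)\,, \]
where $\mathcal C$ ranges over finite covers of $A$ by nonempty subsets of $K$. Then $0 \le R_K(\eta) \le H_K(\eta)$. As a supremum of affine functions of $\eta$, the function $R_K$ is convex, and hence continuous on $(0,\infty)$.

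\begin{theorem}\label{thm:bc}
For every $N$, we have $\bc(\mean(K,\eta)) \ge N R_K(\eta)$. Moreover,
\[ \limsup_{N\to\infty}\ \bc(\mean(K,\eta))/N \le R_K(\eta) + 1\,. \]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Fix $\nu$ and $\lambda$, and write $Z = Z_{\nu,\lambda}$. This function is subadditive under unions, and it is positive exactly on nonempty sets. Each announced bit splits one factor $S_i$ of the current product into two parts. Follow the part with the larger value of $Z$. At the resulting leaf, of depth $\ell$, we have $\prod_i Z(S_i) \ge 2^{-\ell}Z(K)^N$.

By correctness, $\frac1N\sum_i S_i$ lies in a ball of radius $\eta$, so $\sum_i w_\nu(S_i) \le N\eta$. Covering each $S_i$ by itself gives $\prod_i Z(S_i) \le 1$. Therefore $\ell \ge N\log Z(K)$.
\end{proof}

The upper bound is trivial for $\eta > D$. Otherwise it follows from the next lemma, applied at accuracy $\eta/(1+6\gamma)$, by letting $\gamma \to 0$ and using continuity.

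\begin{lemma}
Let $\eta \le D$, $0 < \gamma \le 1/4$ and $R = R_K(\eta)$. If
\[ N \ge \max\Bigl\{\frac{2(R+2)D^2}{\gamma^3\eta^2},\ \frac{dD\ln(3/\gamma)}{\gamma^2\eta}\Bigr\}\,, \]
then $\bc(\mean(K,(1+6\gamma)\eta)) \le N(R+1+\gamma)$, by a protocol in which each node speaks once.
\end{lemma}

\begin{proof}
Let $\Theta$ be a $\gamma$-net of the unit sphere with $|\Theta| \le (3/\gamma)^d$, so that $\max_{\theta\in\Theta}\ip{\theta}{v} \ge (1-\gamma)\norm{v}$ for all $v$. Put $\alpha = \gamma/D$ and $a = \gamma/D^2$. For a nonempty bounded set $A$, define
\[ \Phi(A) = \min_{z \in \Reals^d}\ \ln\sum_{\theta\in\Theta}\exp\bigl(\alpha(h_A(\theta) - \ip{\theta}{z})\bigr)\,. \]
The minimum exists by coercivity. At the minimiser, the normalised summands form a probability measure $\nu(A)$ on $\Theta$. It has mean zero, because the gradient in $z$ vanishes.

\emph{Protocol.} Start with $A_0 = \{0\}$ and $\lambda_1 = 0$. At turn $i$, let $\nu_i = \nu(A_{i-1})$, and give each set $S$ the weight $2^{\lambda_i(w_{\nu_i}(S)-\eta)}$. All parties select the same finite cover of $K$ of total weight at most $2^{R+\gamma/2}$. Node $i$ announces a member $S_i$ containing $x_i$, using the Shannon code for the normalised weights. With $w_i = w_{\nu_i}(S_i)$, the message length $\ell_i$ satisfies
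\begin{equation}\label{eq:len}
\ell_i + \lambda_i(w_i - \eta) \le R + 1 + \gamma/2\,.
\end{equation}
Everyone then sets $A_i = A_{i-1} + S_i$ and $\lambda_{i+1} = \max\{0, \lambda_i + a(w_i - \eta)\}$. The output is $z/N$, where $z$ attains $\Phi(A_N)$.

\emph{Cost.} Since $|w_i - \eta| \le D$, we have $\lambda_{i+1}^2 \le \lambda_i^2 + 2a\lambda_i(w_i - \eta) + a\gamma$. Summing and using (\ref{eq:len}),
\[ \sum_i \ell_i + \frac{\lambda_{N+1}^2}{2a} \le N(R+1+\gamma)\,. \]
This bounds the cost. It also gives $\sum_i (w_i - \eta) \le \lambda_{N+1}/a \le (2N(R+2)/a)^{1/2} \le \gamma\eta N$.

\emph{Accuracy.} The function $\theta \mapsto h_{S_i}(\theta) - \ip{\theta}{x_i}$ takes values in $[0,D]$ and has $\nu_i$-mean $w_i$. Shift the minimiser for $A_{i-1}$ by $x_i$, and use $e^y \le 1 + (1+\gamma)y$ for $0 \le y \le \gamma$. This gives $\Phi(A_i) \le \Phi(A_{i-1}) + \alpha(1+\gamma)w_i$. Since $\Phi(A_0) \le \ln|\Theta|$ and $\sum_i x_i \in A_N$,
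\[ (1-\gamma)\Bigl\lVert\sum_i x_i - z\Bigr\rVert \le \frac{\Phi(A_N)}{\alpha} \le \frac{dD\ln(3/\gamma)}{\gamma} + (1+\gamma)\sum_i w_i \le \bigl(\gamma + (1+\gamma)^2\bigr)\eta N\,. \]
For $\gamma \le 1/4$, the right side is at most $(1-\gamma)(1+6\gamma)\eta N$.
\end{proof}

\paragraph{A volume bound.}
Let $\nu$ be uniform on the sphere. Urysohn's inequality states that $\vol(\conv S) \le w_\nu(S)^d\vol(\Ball)$. For $\lambda = d/(\eta\ln 2)$ we have $2^{\lambda(w-\eta)} \ge (w/\eta)^d$, and therefore
\begin{equation}\label{eq:vol}
R_K(\eta) \ge \log\frac{\vol(K)}{\vol(\eta\Ball)}\,.
\end{equation}
For the cube, this is at least $d\log(c\sqrt d/\eta)$, which is the bound quoted in the introduction.

\subsection{Separating the two models}

\begin{theorem}\label{thm:sep}
\begin{enumerate}
\item[(1)] For $d^{-1/4} \le \eta \le c$ and every $N$,
\[ \cc(\mean(\Delta_d,\eta)) = \Theta\Bigl(\frac{N\log d}{\eta^2}\Bigr)\,, \qquad \bc(\mean(\Delta_d,\eta)) = \Theta\Bigl(\frac{N + \log d}{\eta^2}\Bigr)\,. \]
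\item[(2)] Fix $0<\eta \le 2^{-17}$. For all large $d$, there is a polytope $K \subseteq \Ball$ such that, for every $N$, $\cc(\mean(K,\eta)) = \Omega(Nd)$ and $\bc(\mean(K,\eta)) = O(N+d)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:simplex}
For every integer $m \ge 1$, there is a broadcast protocol for $\mean(\Delta_d, 3/\sqrt m)$ of cost at most $5m(N + \log d)$, whose output has $\ell_1$ norm at most $1$.
\end{lemma}

\begin{proof}
Letting each node act as $\lceil(\log d)/N\rceil$ nodes, we may assume $N \ge \log d$ and aim for cost $5mN$. By Maurey's argument, node $i$ can choose a nonnegative integer vector $y_i$ with coordinate sum $m$ and $\norm{x_i - y_i/m} \le 1/\sqrt m$. Call each nonzero coordinate $j$ of $y_i$ an \emph{item}, of \emph{multiplicity} $t = y_{ij}$.

The parties keep public counters $E_1,\dots,E_d$, initially zero. At turn $i$, they split $[0,1)$ into $d$ consecutive intervals with lengths $\pi_j$ proportional to $2^{E_j}$. Let $c_j$ be the midpoints. For each item $j$, in increasing order, node $i$ announces its multiplicity $t$ and the \emph{cell} containing $c_j$ in the partition of $[0,1)$ into $m4^t$ equal parts. The increments of $\lfloor mc_j \rfloor$ take at most $2m$ bits in unary, and the multiplicities take $m$ bits in unary. A further $2t$ bits per item specify the cell. The total is at most $5m$.

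An item is \emph{resolved} if its cell contains only one midpoint, in which case everyone learns it. For each coordinate $j$, let $e_j$ be the largest multiplicity of an unresolved item of node $i$ whose cell contains $c_j$, or $0$ if there is none. The parties add $e_j$ to $E_j$.

If a cell contains two or more midpoints, then it contains at least half of each of the corresponding intervals. Hence
\[ \sum_j \pi_j 2^{e_j} \le 1 + \sum_{\text{items}} 2^t\cdot\frac{2}{m4^t} \le 2\,. \]
So $\sum_j 2^{E_j}$ at most doubles in each turn, and at the end $E_j \le N + \log d \le 2N$ for all $j$.

The output is the sum of all resolved items, with their multiplicities, divided by $Nm$. Let $r$ be the corresponding vector for the unresolved items. Then $\norm{r}_1 \le 1$. Each node has at most one item at coordinate $j$, so $0 \le r_j \le E_j/(Nm) \le 2/m$. Thus $\norm{r} \le (2/m)^{1/2}$, and the total error is at most $(1+\sqrt2)/\sqrt m$.
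\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(1) The point-to-point bound is Theorem~\ref{thm:mean}, and the broadcast upper bound is Lemma~\ref{lem:simplex}. Giving all nodes the same input shows that $\bc \ge H_{\Delta_d}(2\eta) = \Omega(\eta^{-2}\log d)$. Next, restrict the inputs to a face of dimension $k$. Its volume is at least $k^{-k}$, while the $k$-dimensional unit ball has volume at most $(C/\sqrt k)^k$. For $k = \lfloor(2C\eta)^{-2}\rfloor$, Theorem~\ref{thm:bc} and (\ref{eq:vol}) give $\bc \ge Nk$.

(2) Let $m = \lceil 13/\eta^2\rceil$. By choosing normalised random sign vectors, we find $M = 2^{\Theta(d)}$ unit vectors in $\Reals^d$ whose pairwise inner products are at most $1/m$ in absolute value. Let $V$ be the matrix with these columns, and let $K = V\Delta_M$. The columns are $1$-separated, so Theorem~\ref{thm:mean} gives $\cc = \Omega(Nd)$.

With broadcast, each node chooses a preimage of its input in $\Delta_M$. The nodes run Lemma~\ref{lem:simplex}, and the coordinator applies $V$ to the result. The error $e \in \Reals^M$ has $\norm{e}^2 \le 9/m$ and $\norm{e}_1 \le 2$. Therefore $\norm{Ve}^2 \le \norm{e}^2 + \norm{e}_1^2/m \le \eta^2$. The cost is $O(N + \log M)$.
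\end{proof}

\section{Discussion and future work}

For deterministic point-to-point protocols, the domain affects the cost of well-conditioned optimisation only through its metric entropy. Under broadcast, the cost of averaging is governed instead by coverings with sets of small mean width.

Three questions remain. First, our general broadcast formula is tight only for large $N$. The bound $\bc(\mean) \asymp NR_K(\eta) + H_K(\eta)$ would be consistent with all our examples, but we have proved only the lower half. Second, we do not know the broadcast cost of $\opt$ on a general domain. Third, we do not know whether a polynomial-time algorithm can match Theorem~\ref{thm:opt-ub} given only a projection oracle for $K$.

\end{document}
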